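\documentclass[]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ad}{ad}
\newcommand{\nn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1 \vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\begin{document}

\title[A Carleson theorem for neural networks]
{Pointwise convergence of randomly initialized neural networks: a Carleson theorem in every dimension}
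\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove an analogue of Carleson's theorem for ReLU networks in every dimension $d\ge2$. The hidden weights are drawn at random, and the output layer is trained by gradient descent until it converges. For every square integrable target, almost surely, the trained networks converge almost everywhere as the width tends to infinity, and their maximal function is bounded in $L^2$. This holds on $\R^d$ with a polynomial weight and, after a fixed input layer, on the cube with Lebesgue measure. The convergence persists when the hidden layer is trained in the lazy regime. For the indicator function of a ball, and with Gaussian weights, we obtain convergence at every point off the sphere. Thus neither the Pinsky nor the Kuratsubo phenomenon occurs, although the initial parameters contain no information on the target.
\end{abstract}

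\maketitle

\section{Introduction}

This paper compares neural networks and Fourier series with respect to pointwise convergence. Fix $d\ge2$, a measure $\mu$ on a set $\Omega\subset\R^d$ and a target $f\in L^2(\mu)$. Let $f_N(W,x)$ be a model of size $N$ with parameters $W$. We run the gradient descent
\begin{equation}\label{gd}
W^{t+1}=W^t-\eta_N\nabla E(W^t),\qquad
E(W):=\frac12\int_\Omega|f_N(W,x)-f(x)|^2d\mu(x),
\end{equation}
and put $f_N^\circ(x):=\lim_{t\to\infty}f_N(W^t,x)$ when the limit exists.

Kawasumi and Yoneda \cite{KY} took for $f$ the indicator function of a ball, and asked whether initial parameters can be found for which $f_N^\circ\to f$ pointwise. For spherical Fourier sums in high dimensions the answer is no. They built a deep ReLU network to give a positive answer. In that network each neuron of the first layer marks, from the start, a hyperplane tangent to the target ball, and training makes the neuron steeper. So the ball is known to the network before training, whereas the trigonometric system is the same for all targets. We put the two models on an equal footing.

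\begin{question}\label{question}
Suppose that the network and its initial parameters are chosen without reference to $f$.
\begin{itemize}
\item[(a)] Does $f_N^\circ\to f$ hold almost everywhere for every $f\in L^2(\mu)$?
\item[(b)] If $f$ is the indicator function of a ball, does it hold at every point where $f$ is continuous?
\end{itemize}
\end{question}

We answer both parts positively for ReLU networks with independent random hidden weights (Theorems \ref{main1} and \ref{main2}). For spherical Fourier sums, (b) is false when $d\ge3$, and (a) is a classical problem which to our knowledge is open for every $d\ge2$.

We recall what is known. Networks with random hidden weights were popularized by Rahimi and Recht \cite{RR}. For their universality and approximation rates, see \cite{Ba,SGT}. Liu, Mao and Xu \cite{LMX} obtained optimal $L^2$ rates on Sobolev classes for fixed well-distributed ReLU neurons, and the same rates up to a logarithm for random ones. Inverse theorems are studied in \cite{LMSX}. Error bounds for trained networks are given in \cite{SL} for indicator functions of balls, and in \cite{We} for Sobolev targets. These are estimates in the mean. Uniform estimates for the infinite width limit, such as \cite{CCL}, assume a target with some smoothness.

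Almost everywhere convergence for all targets is known for $d=1$, where a ReLU network is a linear spline; see \cite{PS} and the references there. For certain radial kernels with quasi-uniform centers, the least squares projection is bounded on $L^\infty$ \cite{HNSW}. Both results rest on a basis which is localized in $x$. For $d\ge2$ a neuron is singular along a whole hyperplane, and the natural basis functions resemble the ridgelets of \cite{Can}. We know of no earlier answer to either part of Question \ref{question} for such networks.

Our proof localizes in the weights instead of in $x$. The cosine transform turns training into minimal norm interpolation at random points. Interpolation problems are stable under multiplication by smooth functions, and we use little else. For widths in a lacunary sequence we compare the network with a heat semigroup. The separation of lacunary and intermediate indices is a standard device (see \cite{JSW}), and the idea of avoiding logarithmic losses by using the local size of the holes in a random point set is due to Krieg and Sonnleitner \cite{KS}. The main new step concerns the intermediate widths. We add neurons one at a time and split the trained network into a martingale and a drift. A resampling argument shows that the total variations of the drift over the lacunary blocks are square summable.

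Section 2 recalls the facts on Fourier series. Section 3 defines the networks and states the results. Sections 4 and 5 contain the proofs, and the appendix proves some standard Sobolev inequalities.

\section{The Fourier series case}

Let $\Omega=[-1,1)^d$ with Lebesgue measure, and let $f_N$ be a trigonometric polynomial with frequencies $\pi k$, $k\in\mathbb Z^d$, $|k|<N$. For a small step size, \eqref{gd} converges, and $f_N^\circ$ is the spherical partial sum of $f$.

\begin{proposition}[\cite{PST,K}; see also \cite{KN,KY}]
Let $f$ be the indicator function of $\{|x|\le1/2\}$. If $d\ge3$, then $f_N^\circ(0)$ diverges. If $d\ge5$, then $f_N^\circ(x)$ diverges at every rational point $x$.
\end{proposition}

These are the Pinsky and Kuratsubo phenomena. For general $f\in L^2$, almost everywhere convergence is Carleson's theorem \cite{Car} when $d=1$. It extends to cubic partial sums \cite{F}, but that argument does not reach spherical sums.

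For an arbitrary orthonormal series with coefficients $c_n$, the Menshov--Rademacher theorem gives almost everywhere convergence if $\sum c_n^2\log^2n<\infty$. So any polynomial rate in $L^2$ implies almost everywhere convergence. By Menshov's examples the logarithm cannot be dropped. The difficulty of (a) is therefore that $f$ has no regularity, and that of (b) is that no exceptional set is allowed. A classical instance in which randomness removes the logarithm is Garsia's theorem on rearrangements \cite{G}. Our situation is different, because the orthonormal system itself is random.

\section{The random neural network case}

Let $\rho$ be a measurable function bounded above and below by positive constants. We treat two settings, each with an input map $\Phi:\Omega\to\R^{d+1}$:
\begin{itemize}
\item[(E)] $\Omega=\R^d$, \ $d\mu=\rho(x)(1+|x|^2)^{-(d+3)/2}dx$, \ $\Phi(x)=(x,1)$;
\item[(C)] $\Omega=[-1,1)^d$, \ $d\mu=\rho(x)dx$, \ $\Phi(x)=(x,1-\max_i|x_i|)$.
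\end{itemize}
Let $\sigma(y)=\max\{y,0\}$. Let $w_1,w_2,\dots\in\R^{d+1}$ be independent and identically distributed. We assume that $w_j/|w_j|$ has a density on $\mathbb S^d$ bounded above and below by positive constants. Nondegenerate Gaussian vectors, and uniform vectors in a box around the origin, are examples. The network is
\begin{equation}\label{net}
f_N(W,x)=c\cdot\Phi(x)+\sum_{j=1}^Na_j\,\sigma(w_j\cdot\Phi(x)),\qquad W=(c,a_1,\dots,a_N).
\end{equation}
In (E) this is the usual two-layer network with biases and an affine term. In (C), which has the domain and the error function of \cite{KY}, the map $\Phi$ is a fixed ReLU network of depth $O(\log d)$.

The function $E$ is a convex quadratic. So for small $\eta_N$ and any $W^0$, the iteration \eqref{gd} converges, and $f_N^\circ$ is the orthogonal projection of $f$ onto the space of functions \eqref{net}. The same is true for the tangent model (cf.\ \cite{JGH})
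\begin{equation}\label{tangent}
f_N(W,x)=c\cdot\Phi(x)+\sum_{j=1}^N(v_j\cdot\Phi(x))\,1_{\{w_j\cdot\Phi(x)>0\}},\qquad W=(c,v_1,\dots,v_N).
\end{equation}
Our first main theorem answers Question \ref{question}(a).

\begin{theorem}\label{main1}
Let $d\ge2$. In either setting, and for either of the models \eqref{net} and \eqref{tangent}, every $f\in L^2(\mu)$ satisfies
\begin{equation*}
\EE\int_\Omega\sup_N|f_N^\circ(x)|^2d\mu(x)\le C\int_\Omega|f(x)|^2d\mu(x).
\end{equation*}
The constant depends only on $d$ and on the bounds for the two densities. Moreover, almost surely, $f_N^\circ(x)\to f(x)$ for almost every $x$.
\end{theorem}

The convergence carries over to nonconvex training of the hidden layer in the lazy regime of Chizat, Oyallon and Bach \cite{COB}.

\begin{corollary}\label{lazy}
Apply \eqref{gd} with $W^0=0$ to
\begin{equation*}
f_N(W,x)=c\cdot\Phi(x)+\alpha_N\sum_{j=1}^N\Big[\sigma\big((w_j+v_j/\alpha_N)\cdot\Phi(x)\big)-\sigma\big(w_j\cdot\Phi(x)\big)\Big],
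\end{equation*}
where $W=(c,v_1,\dots,v_N)$. There are $\alpha_N,\eta_N>0$, depending on $w_1,\dots,w_N$ but not on $f$, such that for every $f\in L^2(\mu)$, almost surely,
\begin{equation*}
\lim_{N\to\infty}\limsup_{t\to\infty}|f_N(W^t,x)-f(x)|=0\quad\text{for almost every }x.
\end{equation*}
\end{corollary}

Our second main theorem answers Question \ref{question}(b).

\begin{theorem}\label{main2}
Consider \eqref{net} in setting {\rm(E)}, with $d\ge2$, $\rho=1$ and standard Gaussian $w_j$. Let $K\subset\R^d$ be a convex body whose boundary is smooth and has positive Gaussian curvature. Let $f=\varphi1_K$ with $\varphi\in C^\infty(\R^d)$. Then the following hold almost surely. For every compact $\Lambda\subset\R^d\setminus\partial K$ and every $\epsilon>0$,
\begin{equation*}
\sup_{x\in\Lambda}|f_N^\circ(x)-f(x)|=O\big(N^{-\frac1{4d}+\epsilon}\big).
\end{equation*}
If $d\ge3$, then also $f_N^\circ(x)\to\varphi(x)/2$ for all $x\in\partial K$, so that $f_N^\circ$ converges at every point of $\R^d$.
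\end{theorem}

\begin{remark}
Theorem \ref{main2} transfers to the cube with Lebesgue measure. Let $\Theta:(-1,1)^d\to\R^d$ be a diffeomorphism which is the identity on $[-\frac34,\frac34]^d$. Put $b=|\det\Theta'|^{1/2}(1+|\Theta|^2)^{-(d+3)/4}$ and use the input map $\Phi=b\,(\Theta,1)$, extended by zero to the boundary. Then $f\mapsto b\,(f\circ\Theta)$ is an isometry from $L^2(\mu)$ onto $L^2([-1,1)^d)$ which sends neurons to neurons. Hence, for the target of \cite{KY}, almost surely $f_N^\circ(x)\to f(x)$ at every point of the cube with $|x|\ne1/2$.
\end{remark}

\begin{remark}
The exceptional event may depend on $f$. We make no claim for training in which the hidden weights travel far, or for the input map $(x,1)$ on a bounded domain.
\end{remark}

\section{Proof of the first main theorem}

We write $a\lesssim b$ if $a\le Cb$, and $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$. Put
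\[
s:=\frac{d+3}2,\qquad M:=\mathbb S^d/\{\pm1\},\qquad o:=(0,\dots,0,1)\in M.
\]
In both settings, $x\mapsto z=\Phi(x)/|\Phi(x)|$ is a bijection from the interior of $\Omega$ onto the open upper hemisphere, and the surface measure is $dz=|\Phi|^{-d-1}dx$. Up to a null set this hemisphere is $M$. Writing $f(x)=|\Phi(x)|F(z)$, we identify $L^2(\mu)$ with $L^2(M,\rho\,dz)$. In (C) we have absorbed into $\rho$ the factor $|\Phi|^{d+3}\approx1$.

We normalize the $w_j$ and regard them as points of $M$, with law $\nu$. Since $2\sigma(y)=y+|y|$, the functions \eqref{net} become the span of $|w_j\cdot z|$ and $z_i\sgn(o\cdot z)$. For \eqref{tangent}, replace $|w_j\cdot z|$ by the functions $z_i\sgn(w_j\cdot z)$.

The cosine transform $\cC F(w)=\int_M|w\cdot z|F(z)dz$ acts on spherical harmonics of even degree $k$ as multiplication by
\begin{equation}\label{eigen}
c_k=C_d\,(-1)^{k/2-1}\frac{\Gamma((k-1)/2)}{\Gamma((k+d+2)/2)},\qquad |c_k|\approx(1+k)^{-s}.
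\end{equation}
This is the Funk--Hecke formula; see \cite{Ba,LMX} for its use with ReLU networks. Thus $F\mapsto\hat F:=\cC(\rho F)$ is an isomorphism of $L^2(\rho\,dz)$ onto $H^s(M)\subset C^1(M)$. Let $\cH$ be $H^s(M)$ with the inner product which makes this map unitary. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ on both sides, and use one letter for corresponding operators.

We have $\hat F(w)=\langle F,|w\cdot z|\rangle$. The partial derivatives of this expression in $w\in\R^{d+1}$ are $\langle F,z_i\sgn(w\cdot z)\rangle$. So for a finite set $X\subset M$ of hidden weights, the orthogonal complement of the network space corresponds to
\begin{equation*}
V_X:=\{u\in\cH:\ u=0\text{ on }X,\ u(o)=0,\ \nabla u(o)=0\}.
\end{equation*}
For \eqref{tangent} we add the condition $\nabla u=0$ on $X$; the arguments of this section apply to both cases. Note that $V_X$ is stable under multiplication by smooth functions. Let $R_X$ be the orthogonal projection onto $V_X$, and let $P_X=1-R_X$. The trained network is $P_XF$.

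We need some local inequalities. Let $r_0,\epsilon_0>0$ be small constants and let $0<r\le r_0$. An \emph{$r$-bump at $w$} is a smooth function $\chi$ supported in the ball $B(w,2r)$ with $|\nabla^m\chi|\lesssim_m r^{-m}$ for all $m\ge0$. A set \emph{fills} $(w,r)$ if it meets every ball of radius $\epsilon_0r$ contained in $B(w,2r)\setminus B(w,r)$. Let $|u|_{w,r}$ be the Sobolev seminorm of order $s$ on $B(w,2r)$, and let
\[
\|u\|^*_{w,r}:=\sup\{\langle u,v\rangle:\ \operatorname{supp}v\subset B(w,2r),\ \|v\|\le1\}.
\]

\begin{lemma}\label{local}
Let $u\in\cH$.
\begin{itemize}
\item[(a)] Let $q(w)=|u|_{w,r}^2+(\|u\|_{w,r}^*)^2$. Then $\sum_iq(y_i)\lesssim\|u\|^2$ for every $r$-separated set $\{y_i\}$, and $\int_Mq\,dw\lesssim r^d\|u\|^2$.
\item[(b)] If the zeros of $u$ fill $(w,r)$, then $\|\chi u\|\lesssim|u|_{w,r}$ for every $r$-bump $\chi$ at $w$.
\item[(c)] If $u$ is supported in $B(w,2r)$, then $\|u\|_\infty\lesssim r^{3/2}\|u\|$. An $r$-bump has norm $\lesssim r^{-3/2}$.
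\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app}.

Let $n(\lambda)$, $\lambda\ge0$, be a Poisson process of rate one, independent of the $w_j$. Then $X_\lambda=\{w_j:j\le n(\lambda)\}$ is a Poisson point process with intensity $\lambda\nu$. Since $n(\lambda)$ takes every value, it suffices to study $P_\lambda:=P_{X_\lambda}$ and $R_\lambda:=R_{X_\lambda}$. We write $\nn{\cdot}=(\EE\|\cdot\|^2)^{1/2}$.

For $\lambda\ge1$ put $h=\lambda^{-1/d}$. Let $l(w)$ be the least integer $l\ge0$ such that either $2^lh>r_0$ or $X_\lambda$ fills $(w,2^lh)$. Put $M_l=\{w:l(w)=l\}$. If $X_\lambda$ does not fill $(w,r)$, it misses one of $O(1)$ fixed balls of radius $\epsilon_0r/2$. Hence, for $l\ge1$ and $2^{l-1}h\le r_0$,
\begin{equation}\label{hole}
\PP\big(X_\lambda\text{ does not fill }(w,2^{l-1}h)\big)\le p_l:=C\exp(-c2^{ld}).
\end{equation}
We take $p_0\ge1$, so that $\PP(w\in M_l)\le p_l$ for all $l\ge0$.

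The first step is to show that $P_\lambda$ keeps frequencies below $1/h$ and removes those above.

\begin{lemma}\label{freq}
For $\lambda\ge1$,
\[
\nn{R_\lambda F}\lesssim h^{1/4}\|F\|_{H^{1/4}},\qquad
\nn{P_\lambda F}\lesssim h^{-1/4}\|\rho F\|_{H^{-1/4}}.
\]
\end{lemma}

\begin{proof}
Let $F\in H^s$ and write $F=\cC a$, so that $\|a\|_{L^2}\lesssim\|F\|_{H^s}$. Put $u=R_\lambda\hat F$. Then $\|u\|^2=\langle F,R_\lambda F\rangle=\int au\,dw$.

Let $w\in M_l$ and $r=2^lh\le r_0$. Lemma \ref{local}(b),(c) give $|u(w)|\lesssim r^{3/2}|u|_{w,r}$. By (a), $\|u\|_{L^2(M_l)}\lesssim r^s\|u\|$, and this is trivial if $r>r_0$. Therefore $\|u\|\lesssim\sum_l(2^lh)^s\|a\|_{L^2(M_l)}$, and
\[
\nn{R_\lambda F}\lesssim\sum_l(2^lh)^sp_l^{1/2}\|a\|_{L^2}\lesssim h^s\|F\|_{H^s}.
\]
Interpolation with $\nn{R_\lambda F}\le\|F\|$ gives the first estimate.

For the second, suppose first that $G=\rho F$ consists of harmonics with degrees in $[k,2k)$, where $kh\ge1$. Then $g=\hat F$ satisfies
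\[
\|g\|_{H^m}\lesssim k^{m-s}\|G\|_{L^2},\qquad \|\nabla^mg\|_\infty\lesssim k^{m-3/2}\|G\|_{L^2}.
\]
We use that $\|P_\lambda F\|\le\|v\|$ whenever $v-g\in V_{X_\lambda}$.

Let $\chi$ equal $1$ near $X_\lambda$, be supported in the $1/k$-neighborhood of $X_\lambda$, and satisfy $|\nabla^m\chi|\lesssim k^m$. A mollified indicator function will do. A given point lies in this neighborhood with probability $\lesssim(kh)^{-d}$. By the Leibniz rule,
\[
\EE\|\chi g\|_{H^m}^2\lesssim(kh)^{-d}k^{2(m-s)}\|G\|_{L^2}^2
\]
for integers $m\ge0$. By H\"older's inequality the same holds for $m=s$.

Let $D=\min\{r_0,\dist(o,X_\lambda)\}$. Since $d\ge2$, we have $\EE D^{-1}\lesssim1/h$. Suppose that $D\ge4/k$. Let $v_0$ be the first order Taylor polynomial of $g$ at $o$, multiplied by a $D/4$-bump which equals $1$ near $o$. Then $\chi g+v_0-g\in V_{X_\lambda}$, and $\|v_0\|\lesssim(kD)^{-1/2}\|G\|_{L^2}$ by Lemma \ref{local}(c). Thus
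\[
\|P_\lambda F\|\lesssim\|\chi g\|+(kD)^{-1/2}\|G\|_{L^2}.
\]
This is trivially true if $D<4/k$. Hence $\nn{P_\lambda F}\lesssim(kh)^{-1/2}\|G\|_{L^2}$.

For general $G$, use $\|P_\lambda\|\le1$ on the degrees below $1/h$, and sum the other dyadic pieces by the Cauchy--Schwarz inequality.
\end{proof}

Next we consider the effect of one more neuron. The operator $\Pi_{\lambda,w}:=P_{X_\lambda\cup\{w\}}-P_\lambda$ is an orthogonal projection. Define the positive operators
\[
\cB_\lambda:=\int_M\Pi_{\lambda,w}\,d\nu(w),\qquad \cB^l_\lambda:=\int_{M_l}\Pi_{\lambda,w}\,d\nu(w).
\]
The following proposition is the main step. Its second estimate says that the residual does not concentrate on the rare large holes of $X_\lambda$, even though it depends on $X_\lambda$.

\begin{proposition}\label{drift}
For $\lambda\ge1$, $l\ge0$ and every nonrandom $g\in\cH$,
\[
\|\cB_\lambda^l\|\lesssim\frac{2^{ld}}\lambda,\qquad
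\EE\langle g,\cB^l_\lambda g\rangle\lesssim p_l\frac{2^{ld}}\lambda\|g\|^2.
\]
\end{proposition}

\begin{proof}
Put $r=2^lh$, so that $r^d=2^{ld}/\lambda$. Both claims are trivial if $r>r_0$. Otherwise fix $w$, let $B$ be the open ball $B(w,r)$, and write $X=X_\lambda$. Put
\[
V^+:=V_{X\setminus B},\qquad V^-:=\{u\in V^+:u=0\text{ on }B\},
\]
with orthogonal projections $R^\pm$. Then
\begin{equation}\label{sandwich}
V^-\subset V_{X\cup\{w\}}\subset V_X\subset V^+.
\end{equation}
Let $\mathcal F$ be the event that $X$ fills $(w,r)$, and let $\chi$ be an $r$-bump at $w$ which equals $1$ on $B$. For $v\in V^+$ we have $(1-\chi)v\in V^-$. On $\mathcal F$ we also have $\|\chi v\|\lesssim|v|_{w,r}\lesssim\|v\|$. Taking $v=R_Xg$, we get on $\mathcal F$
\begin{equation}\label{primal}
\|\Pi_{\lambda,w}g\|\le\|(R_X-R^-)g\|=\dist(R_Xg,V^-)\lesssim|R_Xg|_{w,r}.
\end{equation}
Square this, integrate over $w\in M_l$ and apply Lemma \ref{local}(a). The first claim follows.

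For $v\in V^+$, the function $(1-\chi)v$ lies in $V_X$, so $\langle P_Xg,v\rangle=\langle P_Xg,\chi v\rangle$. Hence on $\mathcal F$
\begin{equation}\label{dual}
\|(R^+-R_X)g\|=\|R^+P_Xg\|\lesssim\|P_Xg\|^*_{w,r}.
\end{equation}
Put $\Delta_w:=1_{\mathcal F}\|(R^+-R^-)g\|^2$. By \eqref{sandwich}, $\|\Pi_{\lambda,w}g\|^2\le\Delta_w$ if $w\in M_l$.

Now $\Delta_w$ depends only on $X\setminus B$. If $w\in M_l$ and $l\ge1$, then the event in \eqref{hole} occurs, and that event depends only on $X\cap B$. By independence, and then by \eqref{primal} and \eqref{dual},
\[
\EE\big[1_{M_l}(w)\|\Pi_{\lambda,w}g\|^2\big]\le p_l\,\EE\Delta_w
\lesssim p_l\,\EE\big[|R_Xg|_{w,r}^2+(\|P_Xg\|_{w,r}^*)^2\big].
\]
Integrating over $w\in M$ and using Lemma \ref{local}(a), we obtain the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Let $\cL\ge1$ be the self-adjoint operator on $L^2(\rho\,dz)$ with quadratic form $\int|\nabla F|^2dz+\|F\|^2$ on $H^1$. By interpolation and duality,
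\[
\|F\|_{H^{1/4}}\approx\|\cL^{1/8}F\|,\qquad\|\rho F\|_{H^{-1/4}}\approx\|\cL^{-1/8}F\|.
\]
The operator $1-\cL$ generates a symmetric Markov semigroup. Put $Q_j=\exp(-4^{-j}\cL)$ for $j\ge0$. Stein's maximal theorem \cite[Chapter III]{St} gives
\begin{equation}\label{stein}
\big\|\sup_j|Q_jF|\big\|\lesssim\|F\|,\qquad Q_jF\to F\quad\text{almost everywhere}.
\end{equation}

Let $\lambda_j=2^{jd}$, so that $h=2^{-j}$ at $\lambda=\lambda_j$. Decompose $F$ orthogonally into $F_m=1_{[4^m,4^{m+1})}(\cL)F$, $m\ge0$. For $m\le j$ we use the first estimate of Lemma \ref{freq} and $\|(1-Q_j)F_m\|\lesssim4^{m-j}\|F_m\|$. For $m>j$ we use the second estimate and $\|Q_jF_m\|\lesssim4^{j-m}\|F_m\|$. This gives
\begin{equation}\label{almostorth}
\nn{(P_{\lambda_j}-Q_j)F_m}+\nn{(P_{\lambda_{j+1}}-P_{\lambda_j})F_m}\lesssim2^{-|j-m|/4}\|F_m\|.
\end{equation}
By Young's inequality for sequences,
\begin{equation}\label{long}
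\sum_j\nn{(P_{\lambda_j}-Q_j)F}^2\lesssim\|F\|^2.
\end{equation}

When a neuron $w$ arrives at time $\lambda$, the function $P_\lambda F$ jumps by $\Pi_{\lambda-,w}F$. These jumps are mutually orthogonal. The compensation formula for Poisson processes therefore gives
\begin{equation}\label{energy}
\int_a^b\EE\langle F,\cB_\lambda F\rangle\,d\lambda=\nn{(P_b-P_a)F}^2\le\|F\|^2.
\end{equation}
It follows that, for almost every $z$,
\[
\cM_\lambda(z):=P_\lambda F(z)-P_0F(z)-\int_0^\lambda\cB_\tau F(z)\,d\tau
\]
is the compensated Poisson integral of a square integrable predictable process. So it is a martingale, and
\[
\EE\cM_\lambda(z)^2=\EE\int_0^\lambda\!\!\int_M|\Pi_{\tau,w}F(z)|^2d\nu(w)\,d\tau.
\]
By \eqref{energy} and Doob's theorems,
\begin{equation}\label{doob}
\nn{\sup_\lambda|\cM_\lambda|}\le2\|F\|,\qquad\lim_{\lambda\to\infty}\cM_\lambda(z)\text{ exists a.s.\ for almost every }z.
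\end{equation}

It remains to bound the drift. Let $I_j=[\lambda_j,\lambda_{j+1}]$ and $S_jF=\int_{I_j}|\cB_\lambda F|\,d\lambda$. Define $S_j^l$ in the same way from $\cB_\lambda^l$. For a positive operator $B$ we have $\|BF\|^2\le\|B\|\langle F,BF\rangle$. Thus the first estimate of Proposition \ref{drift} gives
\[
\nn{S_j^lF_m}^2\le|I_j|\int_{I_j}\EE\|\cB_\lambda^lF_m\|^2d\lambda
\lesssim2^{ld}\int_{I_j}\EE\langle F_m,\cB^l_\lambda F_m\rangle\,d\lambda.
\]
By the second estimate, the last integral is $\lesssim p_l2^{ld}\|F_m\|^2$. By \eqref{energy} and \eqref{almostorth}, it is also $\lesssim2^{-|j-m|/2}\|F_m\|^2$. Taking the geometric mean of the two bounds,
\[
\nn{S_jF_m}\lesssim\sum_l2^{3ld/4}p_l^{1/4}\,2^{-|j-m|/8}\|F_m\|\lesssim2^{-|j-m|/8}\|F_m\|.
\]
Since $S_j$ is sublinear, we conclude that
\begin{equation}\label{short}
\sum_j\nn{S_jF}^2\lesssim\|F\|^2.
\end{equation}

For $\lambda\in I_j$ we have the pointwise bound
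\[
|P_\lambda F-Q_jF|\le|(P_{\lambda_j}-Q_j)F|+|\cM_\lambda-\cM_{\lambda_j}|+S_jF.
\]
By \eqref{long}, \eqref{doob} and \eqref{short}, the supremum of the right side over $j$ and $\lambda\in I_j$ has $\nn{\cdot}$-norm $\lesssim\|F\|$. By the same three statements, the right side tends to zero almost everywhere, almost surely. The range $\lambda\le1$ is controlled by \eqref{doob} and $\|\cB_\lambda\|\le1$. Together with \eqref{stein}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lazy}]
Fix $N$ and write \eqref{tangent} as $JW$, with $J$ linear. Almost surely the points $o,w_1,\dots,w_N$ are distinct, and then $J$ is injective. Indeed, suppose $JW=0$. There is no jump across $w_j^\perp$, so $v_j$ is parallel to $w_j$. There is no kink, so $v_j=0$. Hence $c=0$ as well.

Let $\|f\|\le N$, and let $JW_*$ be the projection of $f$ onto the range of $J$. Then $W_*$ lies in a fixed bounded set. For bounded $W$, the network of the corollary and its $W$-derivative agree with $JW$ and $J$ outside the set where $|w_j\cdot z|\le C/\alpha_N$ for some $j$. On that set they are $O(|\Phi|)$. Hence, as $\alpha_N\to\infty$,
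\[
\nabla E(W)=J^*J(W-W_*)+o(1),
\]
uniformly for bounded $W$ and $\|f\|\le N$.

Take $\eta_N=\|J\|^{-2}$. Then $|W^{t+1}-W_*|\le\gamma|W^t-W_*|+o(1)$ with $\gamma<1$. By induction the iterates stay bounded, and $\limsup_t|W^t-W_*|=o(1)$. So we can choose $\alpha_N$ such that $\limsup_t|f_N(W^t,\cdot)-JW_*|$ has $L^2(\mu)$-norm at most $2^{-N}$ whenever $\|f\|\le N$. These functions tend to zero almost everywhere, and Theorem \ref{main1} for \eqref{tangent} completes the proof.
\end{proof}

\section{Proof of the second main theorem}

Now $\rho=1$ and $\nu$ is uniform. The inner product of $\cH$ is $\langle u,v\rangle=\int(Au)v\,dw$ with $A=\cC^{-2}$. By \eqref{eigen}, $A^{\pm1}$ are symbols of order $\pm2s$ in the operator $(-\Delta+(d-1)^2/4)^{1/2}$. So they are pseudodifferential operators of these orders \cite{Str}. In particular, off the diagonal,
\begin{equation}\label{Akernel}
|A(y,y')|\lesssim\dist(y,y')^{-d-2s}.
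\end{equation}

In this section $X_N=\{w_1,\dots,w_N\}$ with $N$ large, and
\[
h:=(N^{-1}\log^2N)^{1/d},\qquad n:=\lfloor d/2\rfloor+1.
\]
Note that $d+1\le2n\le2s$. We write $a\lessapprox b$ if $a\le C(\log N)^Cb$. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$. Constants may depend on $K$ and $\varphi$.

Call a finite set $X$ \emph{regular} if every ball of radius $\epsilon_0h$ contains at least two of its points, and every ball of radius $h$ contains at most $C_0\log^2N$ of them. For large $C_0$, Chernoff's bound shows that $X_N$ is irregular with negligible probability. Let $\delta(X)$ be the minimum of $h$ and the least diameter of three points of $X$. For $r\le h$ we have $\PP(\delta(X_N)<r)\lesssim N^3r^{2d}$. Hence
\begin{equation}\label{deltamoment}
\EE\,\delta(X_N)^{-2}\lesssim N^{3/d}\lessapprox h^{-3}.
\end{equation}

We first omit the affine term, so as to have rotation invariance. Let $\bar V_X=\{u\in\cH:u=0\text{ on }X\}$, and let $\bar P_X$ be the projection onto its orthogonal complement. We estimate the mean and the fluctuation of $\bar P_{X_N}F(z)$ separately.

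Fix a maximal $h$-separated set $\{y_i\}$, and a partition of unity $\{\chi_i\}$ by $h$-bumps at the $y_i$. Let $\Psi$ be the set of quadratic monomials on $M$. Then
\begin{equation}\label{embed}
\max_{\psi\in\Psi}|\psi(y)-\psi(y')|\approx\dist(y,y').
\end{equation}
Call a closed subspace $V\subset\cH$ \emph{admissible} if it is stable under multiplication by smooth functions, and each of its elements has a zero in every ball of radius $\epsilon_0h$. Applying Lemma \ref{local} to the functions $\chi_iu$ gives $\|u\|_{L^2}\lesssim h^s\|u\|$ on such a space. By interpolation,
\begin{equation}\label{zeros}
\|u\|_{H^{s-j}}\lesssim h^j\|u\|\qquad(u\in V,\ 0\le j\le s).
\end{equation}
For an operator $T$ on $\cH$, put $\ad_\psi T=\psi T-T\psi$.

\begin{lemma}\label{commutator}
Let $V$ be admissible, with orthogonal projection $R$.
\begin{itemize}
\item[(a)] $\|\ad_\psi^mR\|\lesssim h^m$ for $\psi\in\Psi$ and $0\le m\le n$.
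\item[(b)] Let $V'\subset V$ be admissible, and let $w\in M$. Suppose that $\psi V\subset V'$ for all smooth $\psi$ with $\psi(w)=0$. Then every unit vector $u\in V\ominus V'$ satisfies
\[
|\langle G,u\rangle|^2\lesssim\sum_i(\|G\|^*_{y_i,h})^2\Big(1+\frac{\dist(y_i,w)}h\Big)^{-2n}\qquad(G\in\cH).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The adjoint of $\psi$ in $\cH$ is $\psi^*=A^{-1}\psi A$, so $U=\psi^*-\psi$ has order $-1$. We have $(1-R)\psi R=0$, and by taking adjoints, $R\psi^*(1-R)=0$. Therefore
\[
\ad_\psi R=-R\psi(1-R)=RU-RUR.
\]
Commuting a pseudodifferential operator with $\psi$ lowers its order by one. By induction, $\ad_\psi^mR$ is a sum of $O(1)$ products $RU_1RU_2\cdots RU_k$. Here the $U_i$ are pseudodifferential operators independent of $V$, of orders $-j_i\le0$ with $\sum j_i=m$. By \eqref{zeros}, $\|RU_i\|=\|U_i^*R\|\lesssim h^{j_i}$.

(b) Let $\Pi$ be the projection onto $V\ominus V'$, and let $\psi_w=\psi-\psi(w)$ for $\psi\in\Psi$. We have $\Pi u=u$, and $\Pi(\psi_w^mu)=0$ for $m\ge1$. Hence
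\[
\psi_w^mu=\sum_{k=1}^m\binom mk(\ad_\psi^k\Pi)(\psi_w^{m-k}u).
\]
By (a) for $V$ and $V'$, and induction, $\|\psi_w^mu\|\lesssim h^m$ for $m\le n$.

Put $d_i=\dist(y_i,w)$. If $d_i/h$ is large, then by \eqref{embed} there is $\psi\in\Psi$ such that $d_i^n\psi_w^{-n}\chi_i$ is an $h$-bump. Lemma \ref{local}(b) then gives $\|\chi_iu\|\lesssim d_i^{-n}|\psi_w^nu|_{y_i,h}$. For all $i$ it gives $\|\chi_iu\|\lesssim|u|_{y_i,h}$. By Lemma \ref{local}(a),
\[
\sum_i(1+d_i/h)^{2n}\|\chi_iu\|^2\lesssim1.
\]
Now apply the Cauchy--Schwarz inequality to $\sum_i\langle G,\chi_iu\rangle$.
\end{proof}

The next proposition shows that the mean of the trained network is an approximate identity, up to a logarithm. This is what excludes the Pinsky phenomenon.

\begin{proposition}\label{mean}
The operator $T_N=\EE\bar P_{X_N}$ on $L^2(M)$ has a kernel $\cK(z,z')$ which depends only on $\dist(z,z')$, and
\[
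\int\Big(1+\frac{\dist(z,z')}h\Big)^{2n}\cK(z,z')^2dz'\lesssim N,\qquad\int\cK(z,z')dz'=1+O(h^{2s}).
\]
If the averages of $F$ over the spheres of radius $r$ about $z$ are $\ell+O(r)$, then $|T_NF(z)-\ell|\lessapprox h^{1/4}$.
\end{proposition}

\begin{proof}
$T_N$ is self-adjoint and commutes with rotations, so it is a scalar on the harmonics of each degree. In particular it commutes with $\cC$, and the corresponding operator on $\cH$ is the \emph{same} multiplier. Also $0\le T_N\le1$ and $T_N$ has trace $N$. So it has a rotation invariant kernel with $\iint\cK^2\le N$.

The operator $\ad_\psi^n\bar P_{X_N}$ on $\cH$ has rank at most $(n+1)N$. Its norm is always $O(1)$, and is $O(h^n)$ if $X_N$ is regular. Taking expectations, the Hilbert--Schmidt norm of $\ad_\psi^nT_N$ on $\cH$ is $\lesssim h^n\sqrt N$.

This operator changes the degree of a harmonic by at most $2n$. So by \eqref{eigen} its Hilbert--Schmidt norms on $\cH$ and on $L^2$ are comparable. Its kernel is $(\psi(z)-\psi(z'))^n\cK(z,z')$. The first estimate now follows from \eqref{embed} and rotation invariance.

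Let $F_1=1-\bar P_{X_N}1$. If $X_N$ is regular, then \eqref{zeros} gives
\[
\|F_1\|^2=\int F_1\,dz=c_0^{-1}\int\hat F_1\,dw\lesssim h^s\|F_1\|.
\]
Since $1-\int\cK\,dz'=\EE\|F_1\|^2/\|1\|^2$, the second estimate follows. Finally, the Cauchy--Schwarz inequality gives $\int|\cK|\dist(z,z')^{1/4}dz'\lesssim(Nh^d)^{1/2}h^{1/4}$, which implies the last assertion.
\end{proof}

To estimate the influence of one neuron, we apply Lemma \ref{commutator}(b) to functions which are singular along a smooth closed hypersurface $\Gamma\subset M$. We say that $G$ has \emph{type $(\Gamma,\beta)$} if $G=\sum_rG_r+\sum_i\xi_i$, where $r$ runs over the numbers $2^kh\le1$ with $k\ge0$, and the following hold for some $\kappa\in\{1,s\}$ with $h^{\kappa-3/2}\le\beta$:
\begin{itemize}
\item $G_r$ is supported within distance $Cr$ of $\Gamma$, and $|\nabla^mG_r|\lesssim_mr^{\kappa-m}$ for all $m$;
\item $\xi_i$ is supported in $B(y_i,2h)$, $\|\xi_i\|\lesssim\beta$, and $\xi_i=0$ unless $\dist(y_i,\Gamma)\le Ch$.
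\end{itemize}

\begin{lemma}\label{type}
If $G$ has type $(\Gamma,\beta)$ and $u,w$ are as in Lemma \ref{commutator}(b), then
\[
|\langle G,u\rangle|\lesssim\beta\,(1+\dist(w,\Gamma)/h)^{-1}.
\]
\end{lemma}

\begin{proof}
A Littlewood--Paley decomposition gives $\|AG_r\|_\infty\lesssim r^{\kappa-2s}$. With \eqref{Akernel}, we get $|AG_r(y)|\lesssim r^\kappa(r+\dist(y,\Gamma))^{-2s}$. The sum over $r$ is $\lesssim(h+\dist(y,\Gamma))^{\kappa-2s}$.

Put $D_i=\dist(y_i,\Gamma)$, and let $v$ be a unit vector supported in $B(y_i,2h)$. By Lemma \ref{local}(c), $\|v\|_{L^1}\lesssim h^{d+3/2}$. Hence
\[
\Big|\sum_r\langle G_r,v\rangle\Big|\lesssim h^{\kappa-3/2}(1+D_i/h)^{\kappa-2s}.
\]
Next, $|\langle\xi_k,v\rangle|\lesssim\beta(1+\dist(y_k,y_i)/h)^{-d-2s}$. For neighboring balls this is the Cauchy--Schwarz inequality. For the others it follows from \eqref{Akernel} and the $L^1$ bounds for $\xi_k$ and $v$. Summing over $k$, we obtain
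\[
\|G\|^*_{y_i,h}\lesssim\beta(1+D_i/h)^{-s}.
\]

It remains to bound $\sum_i(1+D_i/h)^{-2s}(1+d_i/h)^{-2n}$, where $d_i=\dist(y_i,w)$. Put $D=\dist(w,\Gamma)$. The terms with $d_i\le D/2$ contribute $O((1+D/h)^{-2s})$. A ball of radius $a\ge h$ contains $O(2^k(a/h)^{d-1})$ points $y_i$ with $D_i\le2^kh$. So the terms with $h+d_i\approx a$ contribute $O((a/h)^{d-1-2n})=O((a/h)^{-2})$. Summing over dyadic $a\gtrsim h+D$ gives $O((1+D/h)^{-2})$.
\end{proof}

From now on $F$ corresponds to $f=\varphi1_K$. Let $p$ be the support function of $K$. Let $\Gamma\subset M$ consist of the directions of the vectors $(\theta,-p(\theta))$, $\theta\in\mathbb S^{d-1}$. This smooth hypersurface represents the hyperplanes tangent to $K$. For $z\in M$, put $L^z(w)=|w\cdot z|$ and $\Gamma_z=\{w:w\cdot z=0\}$.

\begin{lemma}\label{twofunctions}
{\rm(a)} $\hat F$ has type $(\Gamma,h^{d/2})$.

{\rm(b)} Let $X$ have at most $N$ points. There is $\tilde L\in\cH$ which equals $L^z$ on $X$ and outside the $Ch$-neighborhood of $\Gamma_z$, with $\|\tilde L\|\lesssim N^C\delta(X)^{-1/2}$. If $X$ is regular, then $\tilde L$ has type $(\Gamma_z,\beta)$ with $\beta\lessapprox\delta(X)^{-1/2}$, uniformly in $z$.
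\end{lemma}

\begin{proof}
(a) The function $\hat F(w)=\int|w\cdot(x,1)|f\,d\mu$ is smooth off $\Gamma$, since there the hyperplane misses $K$ or crosses $\partial K$ transversally. Near $\Gamma$ it is a smooth multiple of $I(\theta,b)=\int|\theta\cdot x-b|f\,d\mu$.

Now $\partial_b^2I$ is the integral of a smooth function over the section $K\cap\{\theta\cdot x=b\}$. By the curvature assumption and the Morse lemma with parameters, it equals $\tau_+^{(d-1)/2}$ times a smooth function, where $\tau=p(\theta)-b$. Integrating twice from the side $\tau<0$, we get $\hat F=g_0+\tau_+^sg_1$. Here $g_0$ and $g_1$ are smooth, and $g_1$ is supported near $\Gamma$.

Decompose $\tau_+^sg_1$ by a smooth dyadic partition in $\tau$. The parts with $\tau\approx r\ge h$ are the $G_r$, with $\kappa=s$, and we add $g_0$ to the part with the largest $r$. The part with $\tau\lesssim h$, multiplied by $\chi_i$, is $\xi_i$. Since $\tau_+^s\in H^s_{\rm loc}$, scaling gives $\|\xi_i\|\lesssim h^{s-3/2}=h^{d/2}$.

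(b) Let $\delta$ be the largest number $2^{-k}h\le\delta(X)$. Let $L_r(w)$ be the value at $w\cdot z$ of the convolution of $|\cdot|$ with an even mollifier supported in $[-r,r]$. Then $L_r=L^z$ where $|w\cdot z|\ge r$, and $|\nabla^m(L_r-L_{2r})|\lesssim r^{1-m}$. By telescoping, $L_h$ is a sum of functions $G_r$ with $\kappa=1$. We correct its values on $X$.

For $r=\delta,2\delta,\dots,h/2$, choose $\zeta_r$ equal to $1$ on $X$, supported within distance $r$ of $X$, with $|\nabla^m\zeta_r|\lesssim r^{-m}$.

The function $L^z-L_\delta$ is $O(\delta)$ and has Lipschitz constant $O(1)$. By the definition of $\delta(X)$, the pairs in $X$ at distance less than $\delta/2$ are disjoint. So $X$ splits into such pairs and single points, and these groups are $\delta/2$-separated. On each group, interpolate $L^z-L_\delta$ by an affine function in a chart with gradient $O(1)$, taking zero if the data vanish. Cut it off to the $\delta/4$-neighborhood of the group. The sum $\xi'$ of these functions satisfies $|\nabla^m\xi'|\lesssim\delta^{1-m}$. Put
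\[
\xi=\xi'+\sum_{\delta\le r<h}\zeta_r(L_r-L_{2r}),\qquad\tilde L=L_h+\xi,\qquad\xi_i=\chi_i\xi.
\]
Then $\tilde L=L^z$ on the required sets.

A function with $|\nabla^m|\lesssim r^{1-m}$, supported in $k$ balls of radius $r$, has norm $\lesssim k^{1/2}r^{-1/2}$. For the terms of $\xi$ we have $k\le N$. For the terms of $\xi_i$ we have $k\lessapprox1$ if $X$ is regular. Summing over $r$ gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Let $\Lambda\subset\R^d$ be compact, and disjoint from $\partial K$ if $d=2$. Let $z$ correspond to $x\in\Lambda$. All estimates below are uniform in such $z$. Put $Y(X)=\bar P_XF(z)$.

If $e=\sum_{w\in X}a_w|w\cdot(\cdot)|$, then
\begin{equation}\label{evaluation}
e(z)=\sum_{w\in X}a_w\tilde L(w)=\langle\tilde L,\hat e\rangle.
\end{equation}
In particular, for every $X$ with at most $N$ points,
\begin{equation}\label{crude}
\|\bar P_XF\|_\infty\lesssim N^C\delta(X)^{-1/2}.
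\end{equation}
By \eqref{deltamoment} and dominated convergence, $\EE Y(X_N)$ is continuous in $z$. So it equals $T_NF(z)=\int\cK(z,z')F(z')dz'$ at every point.

\smallskip
\emph{Step 1: the influence of one neuron.}
Let $X$ be regular and $w\in X$. Then $Y(X)-Y(X\setminus\{w\})=\langle F,e\rangle e(z)$, where $\hat e$ is a unit vector in $\bar V_{X\setminus\{w\}}\ominus\bar V_X$. This pair of spaces satisfies the assumptions of Lemma \ref{commutator}(b). By \eqref{evaluation} and Lemmas \ref{type} and \ref{twofunctions},
\begin{equation}\label{influence}
|Y(X)-Y(X\setminus\{w\})|^2\lessapprox\frac{h^d\omega(w)}{\delta(X)},
\end{equation}
where
\[
\omega(w):=\Big(1+\frac{|w\cdot z|}h\Big)^{-2}\Big(1+\frac{\dist(w,\Gamma)}h\Big)^{-2}.
\]

We claim that $\Gamma\cap\{|w\cdot z|\le a\}$ has area $O(a)$. Equivalently, $\{|p_x|\le a\}\subset\mathbb S^{d-1}$ has measure $O(a)$, where $p_x(\theta)=p(\theta)-\theta\cdot x$. This is clear near a zero of $p_x$ which is not a critical point. A critical zero occurs only if $x\in\partial K$, and hence only if $d\ge3$. At such a point the Hessian of $p_x$ is the matrix of the radii of curvature of $\partial K$, which is positive definite. The Morse lemma with parameters reduces the claim to the sets $\{y\in\R^{d-1}:|y|\le1,\ |b+|y|^2|\le a\}$ with $b\in\R$. These have measure $O(a)$ because $d-1\ge2$. Compactness gives uniformity in $x$.

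It follows that $\{|w\cdot z|\le a,\ \dist(w,\Gamma)\le b\}$ has volume $O(b(a+b))$. We sum over dyadic $a,b\ge h$, and note that $\omega$ varies by a bounded factor on balls of radius $h$. For regular $X$ this yields
\begin{equation}\label{omega}
\int\omega\,dw\lessapprox h^2,\qquad h^d\sum_{w\in X}\omega(w)\lessapprox h^2.
\end{equation}
Apply the Efron--Stein inequality, using \eqref{influence} and \eqref{omega} on the regular event, and \eqref{crude} on its complement. With \eqref{deltamoment} we obtain
\begin{equation}\label{variance}
\operatorname{Var}Y(X_N)\le\sum_{j=1}^N\EE|Y(X_N)-Y(X_N\setminus\{w_j\})|^2\lessapprox h^{1/2}.
\end{equation}

\smallskip
\emph{Step 2: higher moments.}
Fix $0<\epsilon<1/(4d)$ and put $\delta_N=N^{-(3+2\epsilon)/(2d)}$. Call $X$ \emph{good} if it is regular and $\delta(X)\ge\delta_N$. Let
\[
Z=\min\{|Y(X_N)-T_NF(z)|,1\}\,1_{\{X_N\text{ is good}\}}.
\]
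Let $X^{(j)}$ and $Z^{(j)}$ be obtained by replacing $w_j$ with an independent copy, and let $\EE'$ and $\PP'$ refer to the copies. By \cite[Theorem 2]{BBLM}, for $q\ge2$,
\begin{equation}\label{bblm}
\|(Z-\EE Z)_+\|_{L^q(\PP)}\le\sqrt{3q}\,\|\mathcal V^{1/2}\|_{L^q(\PP)},\qquad\mathcal V:=\sum_j\EE'(Z-Z^{(j)})_+^2.
\end{equation}

If $X_N$ is not good, then $\mathcal V=0$. Suppose that $X_N$ is good. When $X^{(j)}$ is also good, we compare both sets with $X_N\setminus\{w_j\}$. By \eqref{influence} and \eqref{omega}, these cases contribute $\lessapprox h^2/\delta_N$ to $\mathcal V$.

Let $m$ be the number of pairs in $X_N$ at distance less than $\delta_N$. For $\delta(X^{(j)})<\delta_N$ to hold, the new point must fall within $\delta_N$ of such a pair. Therefore
\[
\mathcal V\le C(\log N)^C\frac{h^2}{\delta_N}+CNm\delta_N^d\,Z^2+\sum_j\PP'(X^{(j)}\text{ is irregular}).
\]
The last term is at most $N$ and has negligible mean, so it is negligible in every $L^q(\PP)$.

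In a good set each point has $O(1)$ neighbors within $\delta_N$. So if $m>\sqrt N$, there are $k=\lceil c\sqrt N\rceil$ disjoint close pairs. This has probability at most $(CN^2\delta_N^d)^k/k!\le(C'N^{-\epsilon})^k$, which is negligible. On that event we use $\mathcal V\le N$. If $m\le\sqrt N$, then $Nm\delta_N^d\le N^{-\epsilon}$.

Now \eqref{variance} and \eqref{bblm} give
\[
\|Z\|_{L^q(\PP)}\le C_q(\log N)^Ch\delta_N^{-1/2}+C_qN^{-\epsilon/2}\|Z\|_{L^q(\PP)}.
\]
We absorb the last term, and note that $h\delta_N^{-1/2}\lessapprox N^{-\frac1{4d}+\frac\epsilon{2d}}$. Since $q$ is arbitrary,
\begin{equation}\label{tail}
\PP\big(Z>N^{-\frac1{4d}+\epsilon}\big)\quad\text{is negligible}.
\end{equation}

\smallskip
\emph{Step 3: all points and all widths.}
The probability that $X_{2^{k+1}}$ has three points of diameter less than $\delta_{2^k}$ is $O(2^{-2\epsilon k})$. The probability that $X_N$ is not $N^{-2}$-separated is $O(N^{2-2d})$. By the Borel--Cantelli lemma, almost surely $X_N$ is good and $N^{-2}$-separated for all large $N$.

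In that case the coefficient of $|w_j\cdot z|$ in $\bar P_{X_N}F$ is $\langle\bar P_{X_N}\hat F,\chi\rangle$, where $\chi$ is an $N^{-2}/4$-bump at $w_j$ with $\chi(w_j)=1$. This is $O(N^3)$, so $\bar P_{X_N}F$ has Lipschitz constant $O(N^4)$. A rotation by an angle $a$ changes $F$ by $O(a^{1/2})$ in $L^2$. So by Proposition \ref{mean}, $T_NF$ is $\frac12$-H\"older continuous with constant $O(\sqrt N)$.

Apply \eqref{tail} on an $N^{-10}$-net of $\Lambda$, and use the Borel--Cantelli lemma again. Almost surely,
\begin{equation}\label{equiconv}
\sup_{x\in\Lambda}|\bar P_{X_N}F(z)-T_NF(z)|=O\big(N^{-\frac1{4d}+\epsilon}\big).
\end{equation}

\smallskip
\emph{Step 4: the affine term.}
Let $X_N$ be good. Pass from $\bar V_{X_N}$ to $V_{X_N}$ by imposing $u(o)=0$, and then the $d$ conditions $\partial_iu(o)=0$ one at a time. Each consecutive pair of spaces satisfies the assumptions of Lemma \ref{commutator}(b) with $w=o$.

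Each step adds a term $\langle F,e\rangle e(z)$. Here the functional $\langle\cdot,\hat e\rangle$ is a combination of values on $X_N$ and of the value and first derivatives at $o$. The same combination applied to $L^z$ gives $e(z)$. For large $N$ we have $\tilde L=L^z$ near $o$, because $|o\cdot z|$ is bounded below for $x\in\Lambda$. So $e(z)=\langle\tilde L,\hat e\rangle$ still holds, and Lemmas \ref{type} and \ref{twofunctions} give
\[
|P_{X_N}F(z)-\bar P_{X_N}F(z)|\lessapprox h^{d/2}\delta_N^{-1/2}\le h\delta_N^{-1/2}.
\]
Thus \eqref{equiconv} holds with $P_{X_N}$ in place of $\bar P_{X_N}$.

Finally, the spherical averages of $F$ about $z$ are $F(z)+O(r)$, uniformly for $x$ in a compact set disjoint from $\partial K$. For $x\in\partial K$ they are $F(z)/2+O(r)$. We apply Proposition \ref{mean}, recall that $f_N^\circ(x)=|\Phi(x)|P_{X_N}F(z)$, and take countably many $\Lambda$ and $\epsilon$. The theorem follows.
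\end{proof}

\appendix

\section{}\label{app}

We prove Lemma \ref{local}. Part (b) is a version of the known inequalities for functions with scattered zeros; see \cite{NWW}.

Cover $M$ by finitely many small caps, with central projections as charts. Choose $r_0$ so that every ball of radius $4r_0$ lies in one of the caps. In the first chart which contains $B(w,4r_0)$, the ball $B(w,2r)$ is an ellipsoid $B$ of bounded eccentricity. We define $|u|_{w,r}^2$ as
\[
\sum_{|\gamma|=s}\int_B|\partial^\gamma u|^2
\qquad\text{or}\qquad
\sum_{|\gamma|=s-\frac12}\int_B\int_B\frac{|\partial^\gamma u(y)-\partial^\gamma u(y')|^2}{|y-y'|^{d+1}}\,dy\,dy',
\]
according as $d$ is odd or even. The squared norm of $\cH$ is equivalent to $\|u\|_{L^2}^2$ plus the sum of these expressions over the caps.

(a) The balls $B(y_i,2r)$ have bounded overlap, so $\sum_i|u|_{y_i,r}^2\lesssim\|u\|^2$. Let $v_i$ be supported in $B(y_i,2r)$. At any point, or pair of points, only $O(1)$ of the $v_i$ contribute to the integrands above. Hence $\|\sum v_i\|^2\lesssim\sum\|v_i\|^2$, and by duality $\sum_i(\|u\|^*_{y_i,r})^2\lesssim\|u\|^2$. To get the integral estimate, average over all rotations of a maximal $r$-separated set, which has $\approx r^{-d}$ points.

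(b) Rescale $B$ to unit size, and let $|u|$ denote the seminorm on $B$. By the Bramble--Hilbert lemma (see \cite{DS} for fractional orders), there is a polynomial $\pi$ of degree less than $s$ with $\|u-\pi\|_{H^s(B)}\lesssim|u|$. By the Sobolev embedding, $|\pi|\lesssim|u|$ at the zeros of $u$.

These zeros are $C\epsilon_0$-dense in a ball of radius $\approx1$. On that ball $\sup|\nabla\pi|\lesssim\sup|\pi|$. So for small $\epsilon_0$ we get $\sup|\pi|\lesssim|u|$ there. Hence $\|u\|_{H^s(B)}\lesssim|u|$, and $\|\chi u\|_{H^s(\R^d)}\lesssim|u|$. Scaling back gives the claim.

(c) For $r\approx1$ both statements follow from the Sobolev and Poincar\'e inequalities. The general case follows by scaling, since $s-d/2=3/2$.

\end{document}
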